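# On the inconsistency of every token-separable loss for BIO tagging and dependency parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that no token-separable loss, convex or not, is Bayes consistent for BIO tagging or dependency parsing, even on distributions that the model represents exactly. The best achievable worst-case excess risk is at least 1/5 from two words onward and tends to 1/2 with sentence length. For named entities, BILOU tags remove this obstruction. For parsing, we determine the asymptotic trade-off between well-specified and arbitrary distributions, and show that head selection is Pareto optimal in a class of losses that includes the conditional random field loss.

## 1 Introduction

Taggers and parsers are often trained with one classification loss per word, with structural constraints enforced only at prediction time (Zhang et al., 2017; Lester et al., 2020). A basic requirement on a training loss is Bayes consistency: with unlimited data, its minimizer should predict the most probable output (Bartlett et al., 2006; Tewari and Bartlett, 2007). Corro (2023) showed that the per-word softmax loss fails this requirement for BIO tagging and dependency parsing. His two main examples have excess risk 0.1, and the structured negative log-likelihood (NLL) handles them correctly. This leaves open whether another per-word loss would succeed, and how large the damage can be.

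General theory does not settle these questions. Consistent structured losses exist when every output has a free score (*e.g.* Mohri and Zhong, 2026). However, a convex loss that is consistent on all distributions over $N$ outputs needs at least $N-1$ scores (Ramaswamy and Agarwal, 2016; see also Nueve et al., 2024). On long sentences, this excludes the NLL as well. The cost of separability must therefore be measured on *realizable* distributions, where the NLL is consistent. Papay et al. (2022) separate training with and without constraints, but for likelihood losses. Dembczyński et al. (2010) obtain the worst-case excess risk 1/2 for the Hamming loss minimizer in multi-label classification, but over arbitrary distributions.

In this paper, we prove the following for sentences of $n\ge2$ words.

- On realizable distributions, **every** token-separable loss has worst-case excess risk at least $1/5$ under a simple condition on the output constraints (Theorem 1). This constant is optimal.
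- The bound becomes $\frac12-\frac1n$ for BIO tagging (Theorem 2) and $\frac12-2^{-\lceil n/2\rceil}$ for dependency parsing (Theorem 4). The limit $1/2$ is optimal.
- With BILOU tags, a convex token-separable loss is consistent on all realizable distributions (Theorem 3).
- For parsing, let $\alpha$ and $\beta$ be the worst-case excess risks on realizable and on arbitrary distributions. Every loss that is affine in the gold output satisfies $\beta\ge\frac12$ and $\alpha+\beta\ge1-o(1)$, whatever the decoder, and this frontier is attained (Theorem 5). Head selection and the NLL are its two endpoints.

## 2 Bayes consistency

We use the pointwise setting of Corro (2023): the input sentence is fixed and the scores are unconstrained. Word $i\in[n]$ takes a label in a finite set $T_i$. The set of outputs is $Y\subseteq\prod_iT_i$, and every label of $T_i$ occurs at position $i$ in some output. The set of parts is $C=\{(i,t):i\in[n],\,t\in T_i\}$. We write $y_i$ for the label of word $i$, and identify $y$ with its indicator vector in $\{0,1\}^C$.

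A score vector $w\in\mathbb R^C$ has one block $w_i\in\mathbb R^{T_i}$ per word. Maximum *a posteriori* (MAP) inference returns
$$\widehat y(w)\in\arg\max_{y\in Y}\langle w,y\rangle,$$
with ties broken by an arbitrary fixed order on $Y$. We say that $y$ *beats* $y'$ under $w$ if its score is higher, or if the scores are equal and $y$ comes first. This relation depends only on the blocks $w_i$ such that $y_i\ne y'_i$.

For a distribution $p$ on $Y$, let $\mu(p)=\mathbb E_p[y]$, so that $\mu_i(p)$ is the marginal distribution of $y_i$. The excess 0-1 risk of predicting $y$ is
$$e(p,y)=\max_{y'}p(y')-p(y).$$
We say that $y$ *leads by $\delta$* under $p$ if $p(y)-p(y')\ge\delta$ for all $y'\neq y$.

A surrogate loss $\widetilde\ell:\mathbb R^C\times Y\to\mathbb R$ is assumed to be bounded below. Its risk $\widetilde r_p(w)=\mathbb E_p[\widetilde\ell(w,y)]$ may have no minimizer, so we work with minimizing sequences. As $Y$ is finite, each of them has a subsequence with constant prediction.

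**Definition 1.** Let $\Delta(p)$ be the largest value of $e(p,y)$ over the outputs $y$ that are predicted all along some minimizing sequence of $\widetilde r_p$. The loss is *consistent at $p$* if $\Delta(p)=0$.

**Definition 2.** A distribution is *factorized* if $p(y)\propto\prod_i\omega_{i,y_i}$ on $Y$ for some nonnegative weights $\omega$. It is *realizable* if the weights can be chosen positive, *i.e.* if it equals $p_w(y)\propto\exp\langle w,y\rangle$ for some $w\in\mathbb R^C$. We set
$$\alpha=\sup_{p\text{ realizable}}\Delta(p),\qquad\beta=\sup_p\Delta(p).$$

Bayes consistency means $\beta=0$, so $\alpha>0$ is a stronger statement than inconsistency. When minimizers exist, the sequences in our lower bounds can be taken constant, and the bounds then hold for exact minimizers.

## 3 Negative log-likelihood loss

We use the following standard fact (Brown, 1986, Chapter 3; Wainwright and Jordan, 2008, Section 3). The map $p\mapsto\mu(p)$ is a homeomorphism from the realizable distributions onto the relative interior of $\operatorname{conv}Y$. Its inverse $\nu\mapsto q_\nu$ returns the distribution of maximum entropy $H$ among those with marginals $\nu$.

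Our examples are easiest to describe with zero weights, which we then remove by smoothing. For $\gamma\in(0,1)$, let
$$p^\gamma=(1-\gamma)p+\gamma\,\mathrm{Unif}(Y),\qquad S_\gamma p=q_{\mu(p^\gamma)}.$$
The distribution $S_\gamma p$ is realizable. Moreover, $\mu_i(p)=\mu_i(p')$ implies $\mu_i(S_\gamma p)=\mu_i(S_\gamma p')$. The next lemma is classical.

**Lemma 1.** *If $p$ is factorized, then $S_\gamma p\to p$ as $\gamma\to0$.*

*Proof.* Let $q$ be a limit point. Then $\mu(q)=\mu(p)$, and $H(q)\ge H(p)$ because $H(S_\gamma p)\ge H(p^\gamma)$. Every part used by $q$ has a positive marginal under $p$, hence a positive weight. On outputs made of such parts, $\log p(y)$ is affine in $y$. Thus $\mathbb E_q[\log p]=\mathbb E_p[\log p]$, and $\mathrm{KL}(q\|p)=H(p)-H(q)\le0$. So $q=p$. ∎

The NLL loss (Lafferty et al., 2001) is $\widetilde\ell_{(nll)}(w,y)=-\log p_w(y)$. Suppose that $q$ is a limit of realizable distributions and that $\mu(q)=\mu(p)$. Then
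$$\widetilde r_p(w)=H(q)+\mathrm{KL}(q\|p_w),\tag{1}$$
and the infimum is $H(q)$. Along any minimizing sequence, $p_w\to q$, so the prediction is eventually a mode of $q$. By Lemma 1, the NLL is consistent at every factorized distribution. In particular, it has $\alpha=0$.

Its separable counterpart, the loss studied by Corro (2023), is
$$\widetilde\ell_{(sep)}(w,y)=-\langle w,y\rangle+\sum_i\log\sum_{t\in T_i}\exp w_{i,t}.$$
The majority argument for multi-label classification (Dembczyński et al., 2010) carries over to constrained outputs.

**Proposition 1.** *The loss $\widetilde\ell_{(sep)}$ is consistent at every $p$ with $\max_yp(y)>1/2$. Hence it has $\alpha\le\beta\le1/2$.*

*Proof.* Along a minimizing sequence, $\operatorname{softmax}(w_i)\to\mu_i(p)$. If $p(y)>1/2$, then $y_i$ is eventually the only maximizer of $w_i$ for every $i$, so $\widehat y(w)=y$. For any other $p$, we have $\Delta(p)\le\max_yp(y)\le1/2$. ∎

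## 4 Token-separable losses

**Definition 3.** A loss is *token-separable* if $\widetilde\ell(w,y)=\sum_i\widetilde\ell_i(w_i,y_i)$, where each $\widetilde\ell_i$ is bounded below.

The terms may be nonconvex or discontinuous, and they may depend on the position and on the sentence. We only use the fact that the risk of term $i$ depends on $p$ through $\mu_i(p)$.

Comparing distributions with equal marginals is a standard device (*e.g.* Waegeman et al., 2014). Two distinct realizable distributions never share all their marginals, so we match them only at the words that decide a comparison.

**Lemma 2.** *Let $P$ be a finite set of factorized distributions. Call a family of scores $(w^p)_{p\in P}$ coherent if $\mu_i(p)=\mu_i(p')$ implies $w^p_i=w^{p'}_i$. Assume that every coherent family satisfies $e(p,\widehat y(w^p))\ge\delta$ for some $p\in P$. Then every token-separable loss has $\alpha\ge\delta$.*

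*The assumption holds for $P=\{p,p'\}$ if two outputs $y,y'$ differ exactly at word $m$, $\mu_m(p)=\mu_m(p')$, $y$ leads by $\delta$ under $p$, and $y'$ leads by $\delta$ under $p'$.*

*Proof.* Fix $\gamma$. For each word $i$ and each distribution $\nu$ on $T_i$, choose one minimizing sequence of $\sum_t\nu_t\widetilde\ell_i(\cdot,t)$. Concatenating the sequences chosen for the marginals $\mu_i(S_\gamma p)$ gives a minimizing sequence for $S_\gamma p$.

At every index, these sequences form a coherent family. Along a subsequence, one fixed $p\in P$ therefore receives one fixed prediction $y$ with $e(p,y)\ge\delta$. Hence
$$\alpha\ge e(S_\gamma p,y)\ge\delta-2\max_{p'\in P}\|S_\gamma p'-p'\|_\infty.$$
Let $\gamma\to0$ and apply Lemma 1.

For the second claim, coherence gives $w^p_m=w^{p'}_m$. So $y$ cannot beat $y'$ under $w^p$ while $y'$ beats $y$ under $w^{p'}$. One of the two predictions misses an output that leads by $\delta$. ∎

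Write $(a,z)$ for the labeling with label $a$ at word $m$ and labels $z$ elsewhere. We say that $Y$ has a *conditional swap* if there are $m,a,b,z,z'$ such that
$$(a,z),\ (b,z),\ (a,z')\in Y,\qquad(b,z')\notin Y.\tag{2}$$
In other words, replacing $a$ by $b$ is legal in one context and illegal in another. We say that $Y$ is *connected* if any two outputs are joined by a path in $Y$ that changes one label at a time.

**Theorem 1.** *If $Y$ has a conditional swap, then every token-separable loss has $\alpha\ge1/5$. For connected $Y$, exactly one of the following holds:*

1. *$Y=\prod_iT_i$, and $\widetilde\ell_{(sep)}$ has $\alpha=0$;*
2. *every token-separable loss has $\alpha\ge1/5$.*

*Proof.* Choose a witness of (2) that minimizes the size of $D=\{i:z_i\ne z'_i\}$. Set
$$y^1=(b,z),\qquad y^2=(a,z),\qquad y^3=(a,z').$$

We claim that no other output is made of the parts of these three. Let $z''\notin\{z,z'\}$ satisfy $z''_i\in\{z_i,z'_i\}$ for all $i$. It differs from each of $z$ and $z'$ in fewer than $|D|$ positions. If both $(a,z'')$ and $(b,z'')$ were in $Y$, then the contexts $z'',z'$ would give a smaller witness. If exactly one were in $Y$, then the contexts $z,z''$ would give a smaller witness, after exchanging $a$ and $b$ if needed. This proves the claim.

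It follows that every distribution $(\pi_1,\pi_2,\pi_3)$ on $(y^1,y^2,y^3)$ with $\pi_2>0$ is factorized. Indeed, give weight $\pi_1/\pi_2$ to $(m,b)$, weight $\pi_3/\pi_2$ to $(j,z'_j)$ for one $j\in D$, weight 1 to the other parts of the three outputs, and weight 0 to the remaining parts. Consider:

| | $y^1$ | $y^2$ | $y^3$ |
|---|---|---|---|
| $p$ | 2/5 | 3/5 | 0 |
| $p'$ | 0 | 3/5 | 2/5 |
| $p''$ | 2/5 | 1/5 | 2/5 |

We have $\mu_m(p)=\mu_m(p'')$, and $\mu_i(p')=\mu_i(p'')$ for all $i\in D$.

Take a coherent family. Unless it predicts $y^2$ for both $p$ and $p'$, one excess risk is at least $1/5$. If it does, then $y^2$ beats $y^1$ under $w^p$ and beats $y^3$ under $w^{p'}$. By coherence, $y^2$ beats both under $w^{p''}$, so the excess risk at $p''$ is at least $1/5$. Lemma 2 gives the first statement.

Now let $Y$ be connected with no conditional swap. Call two labels of a word equivalent if they are legal in exactly the same contexts. As (2) never holds, a one-label change within $Y$ always exchanges equivalent labels. By connectivity, all labels in each $T_i$ are equivalent, so $Y=\prod_iT_i$. In this case $\widetilde\ell_{(sep)}=\widetilde\ell_{(nll)}$, which has $\alpha=0$. ∎

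## 5 Named-entity recognition

**Problem definition.** In BIO tagging, each word is tagged $\mathrm O$, $\mathrm B_x$ or $\mathrm I_x$, where $x$ ranges over a nonempty finite set of mention labels. A tag $\mathrm I_x$ must directly follow $\mathrm B_x$ or $\mathrm I_x$. As in Corro (2023), there are no transition scores.

**Theorem 2.** *For BIO tagging with $n\ge2$, every token-separable loss has*
$$\alpha\ge\max\left(\tfrac15,\ \tfrac12-\tfrac1n\right).$$

*Proof.* Fix a mention label $x$. For $0\le j\le n$, let $y^j$ be the sequence in which the first $j$ words form one mention of label $x$ and the others are tagged $\mathrm O$. Changing the second tag from $\mathrm O$ to $\mathrm I_x$ is legal in $y^1$ and illegal in $y^0$, so Theorem 1 gives $\alpha\ge1/5$.

Allow only $\{\mathrm B_x,\mathrm O\}$ at the first word and $\{\mathrm I_x,\mathrm O\}$ elsewhere. The remaining outputs are exactly $y^0,\dots,y^n$. Any distribution $p$ whose support is an interval $\{y^j:j_0\le j\le j_1\}$ is factorized. To see this, give the mention tag and the tag $\mathrm O$ of word $i$ the weights

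- $(1,0)$ if $i\le j_0$;
- $(p(y^i)/p(y^{i-1}),\,1)$ if $j_0<i\le j_1$;
- $(0,1)$ if $i>j_1$.

Let $m=\lceil n/2\rceil$. Let $p$ give mass $1/2$ to $y^m$ and spread the rest uniformly over $y^0,\dots,y^{m-1}$. Let $p'$ give mass $1/2$ to $y^{m-1}$ and spread the rest uniformly over $y^m,\dots,y^n$.

Under both, word $m$ is in the mention with probability $1/2$, so $\mu_m(p)=\mu_m(p')$. The outputs $y^m$ and $y^{m-1}$ differ only at word $m$. As $m$ and $n-m+1$ are at least $n/2$, these outputs lead by $\frac12-\frac1n$ under $p$ and $p'$, respectively. Lemma 2 concludes. ∎

By Proposition 1, the best value of $\alpha$ over token-separable losses therefore tends to $1/2$.

**A consistent separable loss.** The obstruction comes from the encoding. In the BILOU scheme (Ratinov and Roth, 2009), each tag $t$ is a transition $\operatorname{in}(t)\to\operatorname{out}(t)$. A state is either a mention label or the symbol $\circ$, which means that no mention is open:
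$$\mathrm O,\mathrm U_x:\circ\to\circ,\qquad\mathrm B_x:\circ\to x,\qquad\mathrm I_x:x\to x,\qquad\mathrm L_x:x\to\circ.$$
The outputs are the walks of length $n$ from $\circ$ to $\circ$. Define
$$\widetilde\ell_{(bilou)}(w,y)=\sum_{i=1}^n\Big(-w_{i,y_i}+\sum_{t\in T_i:\ \operatorname{in}(t)=\operatorname{in}(y_i)}\exp w_{i,t}\Big).$$
Each term is convex, is at least 1, and depends only on $(w_i,y_i)$.

**Theorem 3.** *For BILOU tagging, the token-separable loss $\widetilde\ell_{(bilou)}$ has $\alpha=0$.*

*Proof.* Let $p$ be realizable. Set $\mu_{i,t}=p(y_i=t)$ and $\nu_{i,t}=p(\operatorname{in}(y_i)=\operatorname{in}(t))$, which are both positive. Then
$$\widetilde r_p(w)=\sum_{(i,t)\in C}\left(-\mu_{i,t}w_{i,t}+\nu_{i,t}\exp w_{i,t}\right).$$
This function is strictly convex and coercive. Minimizing sequences thus converge to its minimizer $\widehat w_{i,t}=\log(\mu_{i,t}/\nu_{i,t})$.

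The legal completions of a prefix $y_1\dots y_{i-1}$, and their weights, depend only on the state that the prefix reaches. This state is $\operatorname{in}(y_i)$. Hence $p(y_i\mid y_1,\dots,y_{i-1})=\mu_{i,y_i}/\nu_{i,y_i}$, and the chain rule gives $\langle\widehat w,y\rangle=\log p(y)$ for all $y\in Y$. Every $w$ close enough to $\widehat w$ therefore predicts a mode of $p$. ∎

Note that replacing $\mathrm U_x$ by $\mathrm B_x$ and $\mathrm L_x$ by $\mathrm I_x$ is a word-by-word bijection from BILOU to BIO sequences. Realizable BIO distributions thus remain realizable, and Theorem 3 covers all the distributions behind Theorem 2. It also shows that connectivity cannot be dropped from the dichotomy in Theorem 1.

The factorization in the proof is the usual local normalization of a chain model (McCallum et al., 2000; Smith and Johnson, 2007), and Kim (2026) studies the masking of illegal labels in autoregressive training. Here, the mask is determined by the word's own gold tag. The exponential term fixes the offset of each group of scores, which a masked softmax would leave free and on which MAP inference depends.

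## 6 Syntactic dependency parsing

**Problem definition.** The label of word $m$ is its head, so $T_m=\{0,\dots,n\}\setminus\{m\}$, where $0$ is the root. A labeling is in $Y$ if following heads from any word leads to $0$. With these labels, $\widetilde\ell_{(sep)}$ is the head selection loss of Zhang et al. (2017). Appendix A treats trees with a single root word.

**Separable losses.** For trees, the lower bound approaches $1/2$ exponentially fast. Moreover, inconsistency appears as soon as one separate term ignores one gold head.

**Theorem 4.** *Consider dependency parsing with $n\ge2$.*

*(a) Every token-separable loss has $\alpha\ge\max\big(\frac15,\ \frac12-2^{-\lceil n/2\rceil}\big)$. For $n=2$, a convex token-separable loss attains $\alpha=\beta=\frac15$.*

*(b) Let $\widetilde\ell(w,y)=\widetilde\ell_m(w_m,y)+\widetilde\ell'((w_i)_{i\ne m},y)$, with both terms bounded below. Assume that $\widetilde\ell_m$ does not depend on the gold heads of some $k\ge1$ words other than $m$. Then some factorized distribution $p$ satisfies*
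$$\Delta(p)\ge\max\left(\tfrac17,\ \tfrac12-2^{-\lfloor k/2\rfloor-1}\right).$$

*Proof.* Fix a word $m$ and $k\ge1$ other words. Name the latter $u_1,\dots,u_a,v_1,\dots,v_b$, where $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$, and set $u_{a+1}=v_{b+1}=0$. Allow only the following heads:

| word | $m$ | $u_j$ | $v_j$ | any other |
|---|---|---|---|---|
| heads | $u_1$ or $v_1$ | $u_{j+1}$ or $m$ | $v_{j+1}$ or $m$ | $0$ |

If $m$ has head $u_1$, the labeling is a tree exactly when no $u_j$ has head $m$. This gives $2^b$ trees. Symmetrically, $m$ has head $v_1$ in $2^a$ trees. Let $y$ and $y'$ be the trees in which $m$ has no dependent and has head $u_1$ and $v_1$, respectively. They differ only at word $m$.

Set $A=2^{-a}$, $B=2^{-b}$ and $s=(1+A)/(2+A+B)$. We define two factorized distributions. Allowed heads that are not mentioned have weight 1.

- For $p$, forbid head $m$ for all $v_j$, and give the two heads of $m$ the weights $s$ and $(1-s)A$. Then $p(y)=s$, and each of the $2^a$ other trees in the support has mass $(1-s)A$.
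- For $p'$, forbid head $m$ for all $u_j$, and give the two heads of $m$ the weights $sB$ and $1-s$. Then $p'(y')=1-s$, and each of the $2^b$ other trees in the support has mass $sB$.

Thus $y$ and $y'$ lead under $p$ and $p'$, respectively, by
$$\delta_k=s-(1-s)A=1-s-sB=\frac{1-AB}{2+A+B}.$$
As $AB\le\frac12$ and $A+B\le\frac32$, we have $\delta_k\ge\frac17$. As $B\le A$, we also have
$$\frac12-\delta_k=\frac{A+B+2AB}{2(2+A+B)}\le\frac A2.$$

Under both distributions, $m$ has head $u_1$ with probability $s$, and the words in the last column of the table have head $0$. The heads of the words outside the $k$ chosen ones therefore have the same joint law.

For (b), choose the $k$ ignored words. The expectation of $\widetilde\ell_m$ is then the same function of $w_m$ under $p$ and $p'$. We can thus take two minimizing sequences that share their block $w_m$. At no index do they predict $y$ and $y'$ respectively, so $\max(\Delta(p),\Delta(p'))\ge\delta_k$.

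For (a), Lemma 2 with $k=n-1$ gives $\alpha\ge\frac12-2^{-\lceil n/2\rceil}$. Next, attach words $3,\dots,n$ to the root. Changing the head of word 1 from 0 to 2 is legal if word 2 has head 0, and illegal if it has head 1. So Theorem 1 gives $\alpha\ge\frac15$.

Finally, let $n=2$ and take $\widetilde\ell_i(w_i,t)=\|w_i-\mathbf e_t+\frac15\mathbf e_0\|^2$, where the $\mathbf e_t$ are the standard basis vectors. Minimizing sequences converge to $\widehat w_i=\mu_i(p)-\frac15\mathbf e_0$, so only MAP solutions of $\widehat w$ matter.

Let $\pi_0$ be the probability of the tree in which both words have head 0. For $i\in\{1,2\}$, let $\pi_i$ be the probability of the tree in which word $i$ is headed by the other word. Relative to tree 0, tree $i$ has score $2(\pi_i-\frac25)$. If tree 0 is optimal, then $\pi_1,\pi_2\le\frac25$ and $\pi_0\ge\frac15$. If tree $i\in\{1,2\}$ is optimal, then $\pi_i\ge\max(\frac25,\pi_{3-i})$ and $\pi_0\le\frac35$. In both cases the excess risk is at most $\frac15$. ∎

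**Comparison with structured losses.** Theorem 4 favors the NLL, but only on distributions that the model can represent. We now show that this advantage has a price.

Call a loss *affine* if
$$\widetilde\ell(w,y)=\Phi(w)-\langle g(w),y\rangle+c(y)$$
for arbitrary functions $\Phi$, $g$ and $c$. This class contains all token-separable losses, the NLL, and the Fenchel-Young losses over parts (Blondel et al., 2020). For an affine loss, two distributions with equal marginals have the same minimizing sequences.

As in Nowak et al. (2019), we also allow MAP inference to be replaced by another *decoder*, here any map $\mathbb R^C\to Y$. The quantities $\Delta$, $\alpha$ and $\beta$ then refer to the loss and the decoder together.

**Theorem 5.** *Consider dependency parsing with $n\ge3$.*

*(a) There is an absolute constant $K$ such that every affine loss with every decoder satisfies*
$$\beta\ge\frac12\qquad\text{and}\qquad\alpha+\beta\ge1-K\sqrt{\frac{\log n}{n}}.$$

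*(b) For every $\tau\in[0,\frac12]$, the head selection loss has a decoder with $\alpha\le\tau$ and $\beta\le1-\tau$.*

*Proof.* (a) Split the words into $u_1,\dots,u_M$ and $v_1,\dots,v_R$ with $M,R\ge1$, and set $u_{M+1}=v_{R+1}=0$. Word $u_j$ takes head $u_{j+1}$ or $v_1$, which we encode as $x_j=0$ or $1$. Word $v_j$ takes head $v_{j+1}$ or $u_1$, encoded as $z_j=0$ or $1$.

If both $x$ and $z$ are nonzero, there is a cycle through $u_1$ and $v_1$. Otherwise every word reaches the root. So $(x,z)$ is a tree exactly when $x=\mathbf 0$ or $z=\mathbf 0$.

*Bound on $\beta$.* Take $M=2$ and $z=\mathbf 0$. The uniform distributions on $x\in\{00,11\}$ and on $x\in\{01,10\}$ have equal marginals. Any common prediction has probability zero under one of them, so $\beta\ge\frac12$.

For the second inequality, we may assume that $n$ is large. Take $M=\lceil\sqrt{n/\log n}\,\rceil$, $R=n-M$ and
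$$\kappa_n=\big(M(1+M^2)^M\big)^{1/R}-1=O\big(\sqrt{\log n/n}\big).$$
Assume $M\ge4$ and $\kappa_n\le\frac14$, and fix $\tau\in[\frac1M,\frac12]$.

*A factorized distribution.* Define $q$ by giving weight $M^2$ to each choice $x_j=1$, weight $\kappa$ to each choice $z_j=1$, and weight 1 to the other allowed heads. Choose $\kappa>0$ such that $q(z=\mathbf 0)=\tau$.

The total weight is then $(1+M^2)^M/\tau$. It is at least the weight $(1+\kappa)^R$ of the trees with $x=\mathbf 0$, so $\kappa\le\kappa_n$. The tree $y^\star=(\mathbf 1,\mathbf 0)$ satisfies
$$q(y^\star)=\tau\Big(1-\frac1{1+M^2}\Big)^M\ge\tau-\frac\tau M.$$
Every other tree with $z=\mathbf 0$ therefore has mass at most $\tau/M$. As $\kappa\le1$, no tree with $z\ne\mathbf 0$ is more probable than $(\mathbf 0,\mathbf 0)$. Hence $y^\star$ leads by $\tau-\frac1M$ under $q$. The marginals are
$$\xi=q(x_j=1)\le\tau,\qquad\zeta=q(z_j=1)\le\frac{\kappa}{1+\kappa}\le\kappa_n.$$

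*A second distribution with the same marginals.* Let $p$ give mass $\xi/(M-1)$ to each of the $M$ trees $(x,\mathbf 0)$ in which $x$ has exactly one zero. Give mass $\zeta$ to $(\mathbf 0,\mathbf 1)$, and the remainder to $(\mathbf 0,\mathbf 0)$. This remainder is
$$p(\mathbf 0,\mathbf 0)=1-\frac{M\xi}{M-1}-\zeta\ \ge\ 1-\tau-\frac1M-\kappa_n\ \ge\ 0.$$
By construction, $\mu(p)=\mu(q)$ and $p(y^\star)=0$.

*Comparison.* The distribution $p^\gamma$ and the realizable distribution $S_\gamma q$ have equal marginals. They therefore share a minimizing sequence with a constant prediction. If this prediction is not $y^\star$, we evaluate it under $S_\gamma q$. If it is $y^\star$, we evaluate it under $p^\gamma$. Letting $\gamma\to0$ and using Lemma 1, we obtain
$$\alpha\ge\tau-\frac1M\qquad\text{or}\qquad\beta\ge1-\tau-\frac1M-\kappa_n.$$

If $\alpha+\frac2M\le\frac12$, choose $\tau=\alpha+\frac2M$. The first alternative fails, so $\alpha+\beta\ge1-\frac3M-\kappa_n$. Otherwise, $\beta\ge\frac12$ gives $\alpha+\beta\ge1-\frac2M$. This proves (a).

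(b) Given $w$, let $\widehat\mu_i=\operatorname{softmax}(w_i)$. If some $y\in Y$ satisfies $\widehat\mu_{i,y_i}>1-\tau$ for all $i$, return it. There is at most one such output because $\tau\le\frac12$. Otherwise, let $\nu$ be the Euclidean projection of $\widehat\mu$ onto $\operatorname{conv}Y$. Return a mode of $q_\nu$ if $\nu$ is in the relative interior, and any output if it is not.

Along a minimizing sequence, $\widehat\mu\to\mu(p)$. If $\max_yp(y)>1-\tau$, the first rule eventually returns the mode. If not, the excess risk is at most $1-\tau$. Hence $\beta\le1-\tau$.

Now let $p$ be realizable, and let $y$ be predicted all along a minimizing sequence. If the first rule applies infinitely often, then $\mu_{i,y_i}(p)\ge1-\tau$ for all $i$. Any other output differs from $y$ at some word and so has probability at most $\tau$, which gives $e(p,y)\le\tau$. Otherwise, the second rule eventually applies with $q_\nu\to p$, and $y$ is a mode of $p$. Hence $\alpha\le\tau$. ∎

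Since the NLL has $\alpha=0$, its worst-case excess risk $\beta$ tends to 1. Head selection with ordinary MAP inference has $(\alpha,\beta)\to(\frac12,\frac12)$, which is the other endpoint of the frontier.

Note that the effect is already visible with 21 words. In the construction above, take $M=1$, $R=20$ and
$$p(\mathbf 0,\mathbf 0)=0.8,\qquad p(\mathbf 1,\mathbf 0)=0.05,\qquad p(\mathbf 0,\mathbf 1)=0.15.$$
Let $q$ give mass $0.05$ to $(\mathbf 1,\mathbf 0)$, and otherwise set $x=\mathbf 0$ and draw the $z_j$ independently with mean $3/19$. This distribution is factorized and has the same marginals as $p$. As $q(\mathbf 0,\mathbf 0)=0.95\,(16/19)^{20}<0.031$, its only mode is $(\mathbf 1,\mathbf 0)$. By Equation 1, the NLL predicts the tree of probability $0.05$. By Proposition 1, head selection predicts the tree of probability $0.8$.

This reversal does not occur for BIO tagging with one mention label (Appendix B).

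## 7 Conclusion

The inconsistency found by Corro (2023) cannot be repaired by choosing a better per-word loss. For BIO tagging and dependency parsing, the best worst-case excess risk on realizable distributions tends to $1/2$, a value that the usual softmax already guarantees.

The consequences differ between the two tasks. For named entities, consistency on realizable distributions is recovered by changing the tag set and the loss together. For parsing, an affine loss can improve asymptotically on head selection in the realizable case only by doing worse on other distributions. This gives one theoretical reason why head selection is a sensible choice despite its inconsistency.

## Limitations

Our results are worst-case statements about the 0-1 loss, with unlimited data and unconstrained scores. They do not address attachment scores, F-measure or finite samples. For $n>2$, we bracket the optimal value of $\alpha$ without computing it exactly. We do not rule out separable losses whose terms each read the whole gold structure, such as pseudo-likelihood (Besag, 1975). Theorem 5(a) does not cover non-affine losses, and the decoder in Theorem 5(b) is more expensive than MAP inference.

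## A Single-root dependency parsing

**Theorem 6.** *Suppose that exactly one word must have head $0$. For $n\ge3$, every token-separable loss has*
$$\alpha\ge\max\left(\tfrac15,\ \tfrac12-2^{-\lfloor n/2\rfloor}\right).$$
*Theorem 4(b) holds for $1\le k\le n-2$, and Theorem 5 holds for $n\ge4$.*

*Proof.* Reserve a word $r$ and allow it only head $0$. For Theorem 4(b), choose $r$ distinct from $m$ and from the $k$ ignored words. Run each construction of Section 6 on the other $n-1$ words, with $r$ in place of $0$. The resulting outputs are single-root trees, with the same probabilities and the same equalities between marginals as before. Lemmas 1 and 2, Theorem 1 and the proof of Theorem 5(b) apply to any $Y$, so the arguments are unchanged. ∎

## B Robustness of the NLL loss for BIO tagging with one mention label

**Theorem 7.** *For BIO tagging with one mention label, the NLL is consistent at every $p$ with $\max_yp(y)>1/2$. Hence it has $\alpha=0$ and $\beta\le1/2$.*

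*Proof.* Encode $y$ as $x\in\{0,1\}^{2n-1}$, where $x_{2i-1}$ indicates $y_i=\mathrm O$ and $x_{2i}$ indicates $y_{i+1}=\mathrm I$. This is a bijection from $Y$ to the strings with no two consecutive ones, and it is affine in both directions.

Let $q$ be the Markov chain with the same laws of consecutive pairs $(x_j,x_{j+1})$ as $p$. It is supported on $Y$ and satisfies $\mu(q)=\mu(p)$. Any Markov chain whose support is all of $Y$ is realizable, because every function on $\{00,01,10\}$ is affine. Perturbing the initial law of $q$ and its transitions out of state 0 therefore exhibits $q$ as a limit of realizable distributions. By Equation 1, it suffices to show that if $p(x^\star)>1/2$, then $x^\star$ is the only mode of $q$.

Let $\sigma_j$ indicate $x_j\ne x^\star_j$, and pad with $\sigma_0=\sigma_{2n}=0$. For every $\sigma$ in the support of $q$, which includes $\sigma=\mathbf 0$, we have
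$$q(\sigma)=\prod_{j=0}^{2n-1}F_j(\sigma_j,\sigma_{j+1}),\qquad F_j(s,t)=\frac{p(\sigma_j=s,\ \sigma_{j+1}=t)}{\sqrt{p(\sigma_j=s)\,p(\sigma_{j+1}=t)}}.$$

Fix $j$, and consider only the factors that occur in such a product. Write
$$d=p(\sigma_j=1),\quad d'=p(\sigma_{j+1}=1),\quad g=p(\sigma_j=\sigma_{j+1}=0),\quad h=p(\sigma_j=\sigma_{j+1}=1).$$
Then $g>\frac12$ and $d,d'<\frac12$. First,
$$\frac{F_j(0,1)}{F_j(0,0)}\le\frac{\sqrt{d'(1-d')}}{g}<1,$$
and likewise $F_j(1,0)<F_j(0,0)$.

Second, assume by symmetry that $d\le d'$. From $g=h+1-d-d'$ and $h\le d$, we get $h/g\le d/(1-d')$. Thus
$$\left(\frac{F_j(1,1)}{F_j(0,0)}\right)^2=\frac{h^2}{g^2}\cdot\frac{(1-d)(1-d')}{dd'}\le\frac{d(1-d)}{d'(1-d')}\le1.$$

Every nonzero $\sigma$ contains a step from 0 to 1, so $q(\sigma)<q(\mathbf 0)$. The bound on $\beta$ follows as in Proposition 1. ∎
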